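# SAFE TRANSFER FROM STREAMING GAUSSIAN BATCHES: LOG-LOG AND LOG-STAR WAITING TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online transfer uses earlier batches to estimate the parameter of the current one. A recent method is never worse than local estimation by more than logarithmic factors. We determine how far this protection can be strengthened for Gaussian noise of known variance. Call a procedure $H$-safe if its cumulative squared-error risk exceeds that of local estimation by at most $H$, for every parameter sequence and every horizon. Here $H\le1$, in units of one batch's local risk.

We find a waiting time $\tau$ during which no $H$-safe online procedure saves more than an absolute constant. A one-pass algorithm with $O(p)$ memory shows that $\tau$ is sharp: on $B$ homogeneous batches with a common design, the best safe cumulative risk is $\min\{B,\tau\}+\log^+(B/\tau)+O(1)$. For isotropic errors and small $H$, up to an additive constant, $\tau$ is $\log_2\log(1/H)$ in dimension one, $\log^*(1/H)$ in dimension two, and zero in higher dimensions. In linear regression, conditional on designs with comparable spectra, we give $\tau$ explicitly. Both slow regimes then occur in every dimension $p\ge3$, even at $H=0$. For scalar batches with known contamination probability $\epsilon\le1/4$, the best safe cumulative risk has order $\min\{B,\ \tau+\log(eB)+\epsilon B\log(1/\epsilon)\}$.

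## 1 INTRODUCTION

This paper concerns the cost of excluding negative transfer when data arrive in batches. Batch $b\ge1$ contains $n$ observations governed by a parameter $\beta_b\in\mathbb R^p$. An *online procedure*, possibly randomized, reports an estimate $\hat\beta_b$ based on the first $b$ batches. In the contamination model of Anonymous (2026),

$$\beta_1=\beta^*,\qquad \beta_b=(1-A_b)\beta^*+A_b\theta_b,\qquad A_b\overset{\rm iid}{\sim}\text{Bernoulli}(\epsilon)\quad(b\ge2),\tag{1}$$

where $\beta^*$ and the $\theta_b$ are arbitrary fixed vectors. We call a stream *homogeneous* if $\beta_b=\beta^*$ for all $b$.

That work shrinks the local estimate $Y_b$, a batch mean or a least squares fit, toward a running estimate of $\beta^*$. The resulting error is small when $\beta_b$ is near $\beta^*$. Otherwise it stays within logarithmic factors of the local rate. These factors reflect a real loss: on some scalar streams from model (1), the cumulative risk exceeds that of local estimation by an unbounded factor (Proposition 3).

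We therefore impose protection without such factors. Let $R_b=\mathbb E\|\hat\beta_b-\beta_b\|^2$ and $t_b=\mathbb E\|Y_b-\beta_b\|^2$. A procedure is **$H$-safe** if

$$\sum_{b=1}^BR_b\le\sum_{b=1}^Bt_b+H\qquad\text{for every }B\ge1\text{ and every fixed sequence }\beta_1,\beta_2,\dots\tag{2}$$

In model (1), this protects every realization of the labels, whatever the value of $\epsilon$. We call $t_b-R_b$ the *saving* on batch $b$.

### 1.1 Related work

**Stein's paradox and sequential estimation.** The usual estimator of a Gaussian mean can be dominated exactly when the dimension is at least three (Stein, 1956; James & Stein, 1961). Berger (1976) treats unequal variances, and Brown (1971) connects the threshold to recurrence of diffusions. Thus an offline procedure can improve on three scalar batches with $H=0$. The closest earlier result to ours is that of Gutmann (1982), who shows that the paradox is impossible when estimates cannot use later observations. That result corresponds to $H=0$ and $p\le2$. Sequential compound estimation (Samuel, 1965) obtains savings asymptotically, without a prescribed bound such as (2). To our knowledge, the trade-off for $H>0$ has not been determined, nor has the waiting time for $H=0$ and $p\ge3$.

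**Risk constraints relative to a baseline.** Hodges & Lehmann (1952), Efron & Morris (1971) and Bickel (1983) study how much a single estimator can gain when its maximum risk is constrained. Our one-batch bounds (Lemma 8) are of this classical type. Their proofs use the differential inequality method of Hodges & Lehmann (1951) and the cutoff argument behind two-dimensional admissibility. Reinvesting past gains while protecting a baseline is familiar in online learning (Even-Dar et al., 2008; Wu et al., 2016; Orabona & Pál, 2016). We borrow that idea. Since estimation losses are never observed, we track gains through the unbiased risk estimate of Stein (1981).

**Transfer and multi-task learning.** Duan & Wang (2023) and Tian et al. (2026) obtain adaptive rates for heterogeneous and contaminated tasks that are observed together. Jing et al. (2026) use sequential shrinkage to combine several sources for one target. In Anonymous (2026), and here, every incoming batch is a new target.

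### 1.2 Main contribution

These results leave the following question open.

> *If the total negative transfer must stay below $H$, how long must an online procedure wait before transfer helps, and how accurate can it be afterwards?*

We answer it for Gaussian noise of known variance and $0\le H\le1$. In regression we condition on designs whose spectra are comparable.

- **A lower bound for every online procedure.** During the first $\tau$ batches, with $\tau$ given by (8), the total saving is at most an absolute constant. This holds on every parameter sequence and with unlimited memory (Theorem 4).
- **A matching one-pass algorithm.** We construct an $H$-safe algorithm with an oracle inequality for arbitrary parameter sequences (Theorem 5). On homogeneous streams with a common design, it is optimal up to an additive constant that does not depend on $B$, $H$, $p$ or the design (Corollary 6).
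- **Guarantees under contamination.** The algorithm adapts to the sizes of the shifts without knowing $\epsilon$ (Corollary 7). When tuned to a known $\epsilon\le1/4$, it attains the minimax order among safe procedures in the scalar model (Theorem 2).

### 1.3 Notation

We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The number $\log^*x$ counts the natural logarithms needed to bring $x$ to a value at most one. It is nondecreasing and satisfies $\log^*(2x)\le1+\log^*x$. The symbol $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Norms are Euclidean. The map $\Psi_q$ is the projection onto the centered ball of radius $q$, and $\Psi_\infty$ is the identity.

## 2 A TOY EXAMPLE: POINT ESTIMATION

Suppose each batch consists of $n$ independent Gaussian observations with a common unknown mean and known variance. We choose units in which the batch mean satisfies

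$$Y_b\sim N(\beta_b,1),$$

independently across batches. Then $t_b=1$, and local estimation has cumulative risk $B$.

### 2.1 A safe online algorithm

Algorithm 1 maintains a center $m_b$ and a balance $W_b$. The balance starts at $H$ and is credited with an unbiased estimate of each batch's saving. The number $\eta\in(0,1/100]$ is an absolute constant fixed in Appendix C.4.

**Algorithm 1: Safe One-pass Point Estimation**

**Input:** $H\in[0,1]$ and deterministic caps $a_b\in[7,\infty]$.

1. Set $\hat\beta_1=m_1=Y_1$ and $W_1=H$.
2. For $b=2,3,\dots$:
   - If $W_{b-1}<100$, set $h=\eta W_{b-1}$ and $g(y)=\sqrt h\,y/\sqrt{1+y^2}$.
   - Otherwise, set $g=\Psi_q$ with $q=a_b\wedge\sqrt{W_{b-1}/2}$.
   - With $y=Y_b-m_{b-1}$, output $\hat\beta_b=Y_b-g(y)$.
   - Set $W_b=W_{b-1}+2g'(y)-g(y)^2$.
   - Set $m_b=Y_1+b^{-1}\sum_{k=2}^b\Psi_{a_k}(Y_k-Y_1)$, keeping the sum as a running total.

When the balance is small, the debit $g(y)^2$ is at most $h$, while the credit $2g'(y)$ has order $\sqrt h$ for a batch near the center. Each such batch therefore replaces the balance by roughly its square root. About $\log_2\log(1/H)$ batches bring it to a constant. Once the balance is large, the algorithm reports $m_{b-1}$ unless the current batch is far from it.

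### 2.2 Theoretical guarantees

The first lemma links the balance to safety.

**Lemma 1 (Balance identity).** *For every parameter sequence, Algorithm 1 satisfies $W_B\ge0$ and $\sum_{b\le B}(R_b-t_b)=H-\mathbb EW_B$. Hence it is $H$-safe.*

Define $\mathcal R(B,H,\epsilon)=\inf\sup\sum_{b\le B}R_b$. The infimum is over all $H$-safe online procedures. The supremum is over $\beta^*,\theta_2,\theta_3,\dots$ in model (1), and the risks are averaged over the labels.

**Theorem 2 (Safe Gaussian learning).** *Let $0\le H\le1$ and $\tau=1+\lceil\log_2\log(e+1/H)\rceil$, with $\tau=\infty$ if $H=0$. For every $B\ge1$ and $0<\epsilon\le1/4$,*

$$\mathcal R(B,H,0)=B\wedge\tau+\log^+(B/\tau)+O(1),\tag{3}$$

$$\mathcal R(B,H,\epsilon)\asymp\min\{B,\ \tau+\log(eB)+\epsilon B\log(1/\epsilon)\}.\tag{4}$$

*Algorithm 1 attains (3) with $a_b=\infty$, and (4) with $a_b^2=49+8\log(1/\epsilon)$.*

Without a safety constraint, the optimal cumulative risk on homogeneous streams is $\sum_{b\le B}1/b$. Exact safety raises it to $B$. By (3), every positive $H$ restores logarithmic growth, and the price is that the first $\tau$ batches are effectively estimated locally.

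The next result explains why we measure accuracy cumulatively.

**Proposition 3 (Uniform accuracy forces negative transfer).** *Fix $K>0$ and $\epsilon\in(0,1/4]$. Suppose that on every stream from model (1), with probability at least $1/2$, a procedure satisfies $|\hat\beta_b-\beta^*|\le K$ simultaneously for all $b\ge2$ with $A_b=0$. Then for every sufficiently large $B$, some stream from model (1) gives*

$$\sum_{b\le B}R_b\ge\frac{\epsilon}{64}B\log B.$$

Theorem 2 of Anonymous (2026) gives this hypothesis for any fixed $\delta\le1/2$. Thus neither their algorithm nor any other with the same guarantee is $H$-safe for a finite $H$. This is consistent with their comparison to local estimation, which ignores logarithms. The proofs for this section are in Appendix B.

## 3 THE LINEAR MODEL SETTING

In several dimensions the balance can grow much faster than by repeated square roots. Its growth depends on how the local error is spread across directions.

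### 3.1 Model and assumptions

Batch $b$ consists of a design $X_b\in\mathbb R^{n\times p}$ and a response vector with mean $X_b\beta_b$.

**Assumption 1 (Gaussian noise and conditioned designs).** *The noise variables are independent $N(0,\sigma^2)$, with $\sigma$ known. The designs have full column rank. All risks, including those in (2), are conditional on the designs.*

The local least squares estimates are then independent and sufficient, with

$$Y_b=\beta_b+\xi_b,\qquad\xi_b\sim N(0,S_b),\qquad S_b=\sigma^2(X_b^\top X_b)^{-1}.$$

**Assumption 2 (Comparable spectra).** *There are $s_1\ge\dots\ge s_p>0$ such that the ordered eigenvalues satisfy $s_j/3\le\lambda_j(S_b)\le s_j$ for all $b$ and $j$. Units are chosen so that $\sum_js_j=1$.*

Thus $t_b=\operatorname{tr}S_b\in[1/3,1]$. The eigenvectors may change from batch to batch, and statements about $B$ batches need the assumption only for $b\le B$.

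Anonymous (2026) works on the event that each $X_b^\top X_b/n$ lies between one half and three halves of its population covariance. That event implies Assumption 2 whenever the population covariances share a spectrum. We place no restriction on the condition number.

### 3.2 Safe online regression algorithm

We use three shrinkage rules, which act as if the dimension were $k=1,2,3$. For the current batch, put

$$\kappa_k=\frac1k\sum_{j\ge k}\lambda_j(S_b).$$

Let $D_k$ have the eigenvectors of $S_b$ and the eigenvalues $1\wedge(\kappa_k/\lambda_j(S_b))$. For $h\in[0,1]$ and $z\ge0$, define

$$f_1(z)=\sqrt{\frac h{1+z}},\qquad f_2(z)=\frac{1}{(1+z)\left[1+\log\left(1+\frac1{h(1+z)}\right)\right]},\qquad f_3(z)=\frac1{1+z},$$

$$g_k(y)=\kappa_kf_k(\|D_ky\|^2)\,D_ky.\tag{5}$$

The credit that each rule earns near the center is measured by

$$\gamma_1=2\kappa_1^2\sqrt h,\qquad\gamma_2=\frac{4\kappa_2^2}{1+\log(1+1/h)},\qquad\gamma_3=6\kappa_3^2.\tag{6}$$

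At $h=0$ we set $f_2=0$ and $\gamma_2=0$. The third rule is of James–Stein type.

**Algorithm 2: Safe Online Linear Regression**

**Input:** $H\in[0,1]$ and deterministic caps $a_b\in[7,\infty]$.

1. Set $\hat\beta_1=m_1=Y_1$ and $W_1=H$.
2. For $b=2,3,\dots$:
   - If $W_{b-1}<100$, set $h=\eta W_{b-1}$ and $g=g_k$, where $k$ maximizes $\gamma_k$.
   - Otherwise, set $g=\Psi_q$ with $q=a_b\wedge\sqrt{W_{b-1}/2}$.
   - With $y=Y_b-m_{b-1}$, output $\hat\beta_b=Y_b-g(y)$.
   - Update $m_b$ as in Algorithm 1, and set

$$W_b=W_{b-1}+U_b,\qquad U_b=2\operatorname{tr}(S_b\nabla g(y))-\|g(y)\|^2.\tag{7}$$

Between batches the algorithm retains two vectors, the balance and a counter. For $p=1$ and $S_b=1$, it is Algorithm 1.

### 3.3 Joint guarantees and their statistical interpretation

Let $r_k=\sum_{j\ge k}s_j$, with empty sums equal to zero. Put $u=H+r_2$ and $v=H+r_3$. The waiting time is

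$$\tau=1+\left\lceil\log_2\log\left(e+\frac1u\right)\right\rceil+\log^*\frac1v-\log^*\frac1u,\tag{8}$$

with $\tau=\infty$ if $v=0$.

**Theorem 4 (No early transfer).** *Suppose Assumptions 1–2 hold and $0\le H\le1$. For every $H$-safe online procedure, every parameter sequence and every finite $B\le\tau$,*

$$\sum_{b\le B}R_b\ge\sum_{b\le B}t_b-C.$$

**Theorem 5 (Safe online regression).** *Suppose Assumptions 1–2 hold and $0\le H\le1$. Then Algorithm 2 is $H$-safe. For every parameter sequence and every $B$, with $d_b=\|\beta_b-m_{b-1}\|$,*

$$\begin{aligned}\sum_{b\le B}R_b\le{}&\sum_{b\le B\wedge\tau}t_b+\sum_{\tau<b\le B}\mathbb E\big[d_b^2\mathbf 1(d_b\le\tfrac13)\big]\\&+C\sum_{b=2}^B\Big\{\mathbb E\big[(d_b^2\wedge a_b^2)\mathbf 1(d_b>\tfrac13)\big]+e^{-a_b^2/8}\Big\}+C.\end{aligned}\tag{9}$$

*Both conclusions remain true if $m_b$ is replaced by any function of $Y_1,\dots,Y_b$.*

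The first two sums in (9) have coefficient one, which lets the bounds meet up to an additive constant. The last sentence of the theorem allows the robust center of Anonymous (2026) to be used in place of ours.

**Corollary 6 (The price of safety).** *Suppose Assumption 1 holds, $0\le H\le1$, and $S_b=S$ for all $b$. Let $\operatorname{tr}S=1$ and $s_j=\lambda_j(S)$. On homogeneous streams,*

$$\inf_{H\text{-safe}}\ \sup_{\beta^*}\ \sum_{b\le B}R_b=B\wedge\tau+\log^+(B/\tau)+O(1).$$

*Algorithm 2 with $a_b=\infty$ attains the right side.*

**Corollary 7 (Contaminated streams).** *Under the assumptions of Theorem 5, let the parameters follow model (1). With $a_b^2=49+32\log b$, Algorithm 2 satisfies, for every $\epsilon\in[0,1]$,*

$$\sum_{b\le B}R_b\le\tau+C\Big[(1+\epsilon^2B)\log(eB)+\epsilon\sum_{b=2}^B\min\{\|\theta_b-\beta^*\|^2,\log(eb)\}\Big].\tag{10}$$

*If $0<\epsilon\le1/4$ and $a_b^2=49+8\log(1/\epsilon)$, it satisfies*

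$$\sum_{b\le B}R_b\le\tau+C\big[\log(eB)+\epsilon B\log(1/\epsilon)\big].\tag{11}$$

The bracket in (10) contains a pooling term, a contamination floor and a truncated shift cost. In the scalar model it is at most a constant multiple of bound (6) of Anonymous (2026), summed over batches and averaged over labels. So that form of adaptive transfer survives the safety constraint in the cumulative sense, at an additive cost of $\tau$.

**Remark 1 (Three regimes).** Formula (8) gives the following values, where $\Lambda\ge1$.

| Spectrum $(s_j)$ | Allowance | $\tau$, up to an additive constant |
|---|---|---|
| $p=1$ | $H>0$ | $\log_2\log(e+1/H)$ |
| $p=2$, equal | $H>0$ | $\log^*(1/H)$ |
| $p\ge3$, equal | $H\ge0$ | $0$ |
| $p\ge3$, proportional to $(\Lambda,1,\dots,1)$ | $H=0$ | $\log_2\log(e+\Lambda/p)$ |
| $p\ge3$, proportional to $(\Lambda,\Lambda,1,\dots,1)$ | $H=0$ | $\log^*(\Lambda/p)$ |

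In dimension two, a balance $h$ earns a credit of order $1/\log(1/h)$, and iterating this map produces $\log^*$. In the last two rows, Stein's effect supplies a small first credit at no cost, which is then amplified by the rules for dimensions two and one.

**Remark 2 (Other safety constraints).** Requiring (2) only at a known final horizon does not weaken the lower bounds. Since $Y_b$ is minimax, $\sup_{\beta_b}R_b\ge t_b$ whatever the earlier parameters are, so (2) at horizon $b$ implies (2) at horizon $b-1$.

Requiring $R_b\le t_b+H$ separately for each batch is much more restrictive when $H$ is small. In the scalar model with $0<H\le1/e$, Lemma 8 then limits the saving on every batch to $C\sqrt H\log(1/H)$.

## 4 CONCLUSION

For Gaussian batches, total negative transfer can be held below any positive allowance while cumulative risk on homogeneous streams remains logarithmic. The cost is the waiting time (8), which no online procedure can shorten by more than a constant. It turns the qualitative dimension threshold in Stein's paradox into a quantitative one, and it separates dimension one from dimension two.

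## A LIMITATIONS AND DIRECTIONS FOR FUTURE RESEARCH

**Noise and designs.** The balance identity uses Gaussian noise of known variance, so we do not cover the general sub-Gaussian regression noise of Anonymous (2026). Safety is in expectation and conditional on the designs. Safety only on average over random designs is a weaker constraint and may permit a shorter wait.

**Contamination.** For $\epsilon>0$, we prove matching bounds only in the scalar model, up to constant factors, and with $\epsilon$ known.

**Constants.** The constants are not optimized, and the proof takes $\eta$ very small. We report no numerical experiments.

## B PROOFS FOR SECTION 2

Lemma 1 is proved in a form that also covers Algorithm 2. Theorem 2 is deduced from the results of Section 3, whose proofs do not use it.

### B.1 Proof of Lemma 1

Fix the parameter sequence. Let $\mathbb E_{b-1}$ denote expectation given $Y_1,\dots,Y_{b-1}$, and put $\rho_b=\mathbb E_{b-1}\|\hat\beta_b-\beta_b\|^2$, so that $\rho_1=t_1$.

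The deterministic Lemma 9 below shows that $W_{b-1}/2\le W_b\le W_{b-1}+6$ and that $g$ is bounded and Lipschitz. In particular $W_b\ge0$, and all the expectations below are finite. Gaussian integration by parts gives

$$\rho_b=\mathbb E_{b-1}\|\xi_b-g(y)\|^2=t_b-\mathbb E_{b-1}U_b.\tag{12}$$

For any bounded stopping time $T\ge1$, multiply (12) by $\mathbf 1(b\le T)$, take expectations and sum over $b\ge2$. This yields

$$\mathbb E\sum_{b\le T}(\rho_b-t_b)=H-\mathbb EW_T\le H.\tag{13}$$

Taking $T=B$ proves the lemma for both algorithms. □

### B.2 Proof of Theorem 2

Equation (3) is Corollary 6 with $p=1$. The upper bound in (4) follows from (11) and safety.

For the lower bound, first take $\theta_b=\beta^*$. Theorem 4 gives cumulative risk at least $B\wedge\tau-C$. Gaussian priors on $\beta^*$ with variance tending to infinity give at least $\sum_{b\le B}1/b$. The larger of these two bounds is at least a constant multiple of $B\wedge\tau+\log(eB)$.

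Next take $\beta^*=0$ and $\theta_b=\mu=\sqrt{\log(1/\epsilon)}$. Let $\pi(y)=\mathbb P(A_b=1\mid Y_b=y)$. For $y\le\mu$, the posterior odds are at most $\sqrt\epsilon/(1-\epsilon)\le1$. The other batches are independent of $(A_b,Y_b)$, so for $b\ge2$,

$$R_b\ge\mu^2\,\mathbb E[\pi(Y_b)(1-\pi(Y_b))]=\epsilon\mu^2\,\mathbb E[1-\pi(Y_b)\mid A_b=1]\ge\epsilon\mu^2/4.$$

Combining the two streams proves (4). □

### B.3 Proof of Proposition 3

Take $\beta^*=0$ and $\theta_b=\mu=\sqrt{\log B}$. Given all the data and the procedure's randomness, the labels are independent. If $Y_b\le\mu$, the likelihood ratio of $\mu$ to $0$ is at most $\sqrt B$, so the conditional probability of $A_b=0$ is at least $1/(2\sqrt B)$.

Let $N$ count the indices $2\le b\le B$ with $Y_b\le\mu$ and $|\hat\beta_b|>K$. On the guaranteed event, all these indices have $A_b=1$. Hence

$$\tfrac12\le\mathbb Ee^{-N/(2\sqrt B)}\le\mathbb P(N\le4\sqrt B)+e^{-2},$$

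and $N\le4\sqrt B$ with probability at least $1/3$.

With probability tending to one, at least $\epsilon B/3$ indices have $A_b=1$ and $Y_b\le\mu$. So for large $B$, with probability at least $1/4$, at least $\epsilon B/4$ indices have $\beta_b=\mu$ and $|\hat\beta_b|\le K\le\mu/2$. Each contributes loss at least $\mu^2/4$. □

## C PROOFS FOR THE LINEAR MODEL

When $v>0$, write $j_*=\log^*(1/v)-\log^*(1/u)$. Note that $v\le u\le2$.

### C.1 The saving on one batch

**Lemma 8.** *Let $Y\sim N(\beta,S)$ in $\mathbb R^k$, where $S$ is positive definite and $\operatorname{tr}S\le1$. Suppose a randomized estimator has risk at most $\operatorname{tr}S+h$ for all $\beta$, where $0<h\le1/e$. Then its saving at any $\beta$ is at most*

$$C\sqrt h\log(1/h)\quad\text{if }k=1,\qquad\frac C{\sqrt{\lambda_2(S)\log(1/h)}}\quad\text{if }k=2.$$

*Proof.* By Jensen's inequality we may take the estimator to be nonrandomized, say $Y-g(Y)$. By translation it suffices to bound the saving at zero.

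Put $\mu(\beta)=\mathbb E_\beta g$ and $Q(\beta)=\mathbb E_\beta\|g\|^2$. The function $Q$ is bounded, $\mu$ is smooth, and $\|\mu\|^2\le Q$. Differentiation under the integral shows that the saving is

$$G(\beta)=2\operatorname{tr}(S\nabla\mu(\beta))-Q(\beta)\ge-h.\tag{14}$$

**Dimension one.** Here $2S\mu'\ge\mu^2-h$. If $\mu(\beta_0)>\sqrt h$, then to the right of $\beta_0$ the function $\mu$ increases and satisfies $\mu'\ge c\mu^2$ for some $c>0$. It would then diverge at a finite point. The same argument applies to $-\mu(-\beta)$, so $|\mu|\le\sqrt h$ everywhere.

Expanding $g$ in orthonormal Hermite polynomials gives

$$\mu(\sqrt S\,x)=\sum_{i\ge0}\frac{c_ix^i}{\sqrt{i!}},\qquad\sum_ic_i^2=Q(0).$$

Let $P$ be the truncation of this series at degree $N\ge1$. By Cauchy–Schwarz, $|P|\le\sqrt h+\sqrt{Q(0)/N!}$ on $[-1,1]$. Bernstein's polynomial inequality states that $|P'(0)|\le N\max_{[-1,1]}|P|$. Therefore

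$$G(0)=2\sqrt S\,P'(0)-Q(0)\le2N\sqrt h+2N\sqrt{Q(0)/N!}-Q(0)\le2N\sqrt h+\frac{N^2}{N!}.$$

Take $N=\lceil\log(1/h)\rceil$ and use $N^2/N!\le Ce^{-N}$.

**Dimension two.** Let $L=h^{-1/4}$ and $\varphi(\beta)=(1-\log^+\|\beta\|/\log L)_+$. Then $\int\varphi^2\le\pi L^2$ and $\int\|\nabla\varphi\|^2=2\pi/\log L$. Put $I=\int\varphi^2Q$. Multiplying (14) by $\varphi^2$ and integrating by parts gives

$$I\le\pi hL^2+4\int\varphi\|\mu\|\|\nabla\varphi\|\le\pi\sqrt h+4\sqrt{2\pi I/\log L}.$$

Thus $I\le C/\log(1/h)$.

The ellipse $\{\beta^\top S^{-1}\beta\le1\}$ lies in the unit disc, where $\varphi=1$, and has area at least $\pi\lambda_2(S)$. On this ellipse,

$$\tfrac12[Q(\beta)+Q(-\beta)]=e^{-\beta^\top S^{-1}\beta/2}\,\mathbb E_0\big[\|g\|^2\cosh(\beta^\top S^{-1}Y)\big]\ge e^{-1/2}Q(0).$$

Hence $Q(0)\le CI/\lambda_2(S)$. Finally, $G(0)\le2\mathbb E_0\langle Y,g\rangle\le2\sqrt{Q(0)}$. □

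### C.2 Proof of Theorem 4

Fix a parameter sequence and put $w_b=H+\sum_{i\le b}(t_i-R_i)\ge0$, with $w_0=H$. We must show that $w_B\le C$ for $B\le\tau$.

**Two recursions.** The risks $R_1,\dots,R_{b-1}$ do not depend on $\beta_b$. With the earlier parameters fixed, safety therefore gives $R_b\le t_b+w_{b-1}$ for every value of $\beta_b$.

Work in an eigenbasis of $S_b$ and vary only the first $k\in\{1,2\}$ coordinates of $\beta_b$, where $k\le p$. The earlier batches, the regression residuals and the other coordinates of $Y_b$ then act as independent randomization. The first $k$ coordinates of $\hat\beta_b$ have excess risk at most $w_{b-1}+r_{k+1}$, and the other coordinates save at most $r_{k+1}$. Lemma 8 gives an absolute $C_0\ge2$ such that, for $0<h\le1/e$,

$$w_{b-1}+r_2\le h\ \Longrightarrow\ w_b+r_2\le C_0\sqrt h\log(1/h),\tag{15}$$

$$w_{b-1}+r_3\le h\ \Longrightarrow\ w_b+r_3\le\frac{C_0}{\sqrt{s_2\log(1/h)}}\qquad(p\ge2).\tag{16}$$

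If $v=0$, then $H=0$ and $p\le2$. Letting $h\to0$ in (15) or (16) gives $w_b=0$ for all $b$. From now on, assume $v>0$.

**The log-star stage.** We find $b_0\ge j_*-C$ such that $w_b\le u$ for all $b\le b_0$. If $u\le2v$, then $j_*\le1$ and we take $b_0=0$.

Otherwise $s_2=u-v\ge u/2$. Put $z_0=1/v$, $z_b=\log z_{b-1}$ and $\bar z=(4C_0/u)^4\ge e^4$. We claim that

$$w_b+r_3\le z_b^{-1/4}\quad\text{as long as }z_b\ge\bar z.$$

This holds at $b=0$ because $w_0+r_3=1/z_0$. For the induction step, apply (16) with $h=z_{b-1}^{-1/4}$ to get

$$w_b+r_3\le C_0\sqrt{8/(uz_b)}\le z_b^{-1/4}.$$

Let $b_0$ be the last index with $z_{b_0}\ge\bar z$, or zero if there is none. Since $\bar z^{-1/4}\le u$ and $w_0\le u$, we have $w_b\le u$ for $b\le b_0$. Moreover,

$$\log^*(1/v)\le b_0+1+\log^*\bar z\le b_0+\log^*(1/u)+C.$$

**The log-log stage.** We now have $w_{b_0}+r_2\le2u$. Put $\zeta_i=2^i(1-1/i)$, so that $\zeta_{i+1}/2-\zeta_i=2^i/(i(i+1))$. There is an absolute $i_0\ge2$ such that

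$$C_0\zeta_{i+1}e^{-\zeta_{i+1}/2}\le e^{-\zeta_i}\qquad(i\ge i_0).$$

By (15), for such $i$ the bound $w_{b-1}+r_2\le e^{-\zeta_{i+1}}$ implies $w_b+r_2\le e^{-\zeta_i}$.

Let $i_1=\lceil\log_2\log(e+1/u)\rceil-3$. If $i_1>i_0$, then $\log(e+1/u)\ge32$ and

$$\zeta_{i_1}\le\tfrac14\log(e+1/u)\le\log\frac1{2u}.$$

In that case $w_b\le1$ for $i_1-i_0$ further batches.

In all cases, $w_b\le2$ up to the index $b_0+(i_1-i_0)_+\ge\tau-C$. Each later batch increases $w_b$ by at most $t_b\le1$, which proves the theorem. □

### C.3 Operator inequalities

**Lemma 9.** *Every rule $g$ used by Algorithm 2 is bounded and $3$-Lipschitz, so $U_b\le6$. For $g=g_k$ and $g=\Psi_q$ respectively,*

$$U_b\ge\frac{\gamma_k}{(1+\|y\|^2)^2}-h,\qquad\quad-(q^2\wedge\|y\|^2)\le U_b\le2.\tag{17}$$

*In particular, $W_b\ge W_{b-1}/2$.*

*Proof.* The Jacobian of $\Psi_q$ lies between $0$ and the identity, where we use the identity on the sphere $\|y\|=q$. This gives the claims for $\Psi_q$.

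For $g_k$, we may assume $\kappa_k>0$, and also $h>0$ if $k\le2$, since otherwise $g_k=0$ and $\gamma_k=0$. The matrix $S_bD_k$ has eigenvalues $\lambda_j\wedge\kappa_k$, and its trace is at least $k\kappa_k$. Indeed, if $\lambda_k\ge\kappa_k$, its first $k$ eigenvalues sum to $k\kappa_k$. Otherwise, those with $j\ge k$ do.

Put $z=\|D_ky\|^2\le\|y\|^2$. We check below that $0\le f_k\le1$ and $-f_k/(1+z)\le f_k'\le0$. These bounds give $\|\nabla g_k\|\le f_k+2z|f_k'|\le3$. They also give

$$\begin{aligned}U_b&=2\kappa_kf_k\operatorname{tr}(S_bD_k)+4\kappa_kf_k'\,(D_ky)^\top S_bD_k(D_ky)-\kappa_k^2zf_k^2\\&\ge\kappa_k^2E_k,\qquad\text{where }E_k=2kf_k+4zf_k'-zf_k^2.\end{aligned}$$

Write $x=1+z$. For $k=1$ and $k=3$, the bounds on $f_k$ and $f_k'$ are immediate, and

$$E_1=\frac{2\sqrt h}{x^{3/2}}-\frac{hz}x\ge\frac{2\sqrt h}{x^2}-h,\qquad E_3=\frac{6+z}{x^2}.$$

For $k=2$, put $F=xf_2\in(0,1]$. Then $F'=F^2/(x(1+hx))\in[0,F/x]$, which gives the bounds on $f_2'$. Also $F'-F^2/x=-F^2h/(1+hx)\ge-h$. Hence

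$$E_2=\frac{4F}{x^2}+\frac zx\Big(4F'-\frac{F^2}x\Big)\ge\frac{4}{x^2[1+\log(1+1/h)]}-h.$$

Since $\kappa_k\le1$, the first inequality in (17) follows. Finally, $zf_k^2\le1$ in all three cases, so $g_k$ is bounded. □

### C.4 A drift bound

Fix the parameter sequence. Call batch $b\ge2$ *near* if $d_b\le1/3$ and *far* otherwise. This status is determined by $Y_1,\dots,Y_{b-1}$. Since $\operatorname{tr}S_b\le1$,

$$\mathbb Ee^{\|\xi_b\|^2/4}=\prod_j(1-\lambda_j/2)^{-1/2}\le\sqrt2.\tag{18}$$

On a near batch, the residual $y=Y_b-m_{b-1}$ therefore satisfies

$$\mathbb E_{b-1}\|y\|^2\le10/9,\qquad\mathbb E_{b-1}e^{\|y\|^2/8}\le2.\tag{19}$$

**Lemma 10.** *There are absolute constants $\alpha,\eta,K>0$ with the following property. Let $V(w)=e^{-\alpha w}+\log^+(1/w)$. Whenever $W_{b-1}>0$,*

$$\rho_b+K\,\mathbb E_{b-1}[V(W_b)-V(W_{b-1})]\le d_b^2\mathbf 1(\text{near})+C(d_b^2\wedge a_b^2)\mathbf 1(\text{far})+17e^{-a_b^2/8}.$$

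*Proof.* Write $w=W_{b-1}$ and $\Delta=\mathbb E_{b-1}V(W_b)-V(w)$. For $x\ne1$ we have $0<-xV'(x)\le2$. If also $x\le200$, then $-xV'(x)\ge\alpha e^{-200\alpha}$.

**Near batch with $w\ge100$.** Here $q\ge7$. The estimate lies on the segment from $m_{b-1}$ to $Y_b$, and equals $m_{b-1}$ when $\|y\|\le q$. Thus

$$\rho_b\le d_b^2+\mathbb E\big[\|\xi_b\|^2\mathbf 1(\|\xi_b\|^2>3q^2/4)\big]\le d_b^2+17e^{-q^2/8}.$$

The second step uses (18) and $x\mathbf 1(x>3q^2/4)\le12e^{x/4-q^2/8}$. By (12),

$$\mathbb E_{b-1}U_b\ge\tfrac13-\tfrac19-17e^{-49/8}\ge\tfrac16.$$

Also $|U_b|\le2+\|y\|^2$. For $\alpha\le1/16$, Taylor's formula and (19) give $\mathbb E_{b-1}e^{-\alpha U_b}\le1-\alpha/6+C\alpha^2$. Fix $\alpha\le1/16$ so that this is at most $1-\alpha/12$. Since $W_b\ge50$, we get $\Delta\le-\alpha e^{-\alpha w}/12$. As $e^{-q^2/8}\le e^{-a_b^2/8}+e^{-\alpha w}$, any $K\ge204/\alpha$ suffices.

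**Near batch with $w<100$.** By (12) and (17), $\rho_b\le2$ and $W_b\ge(1-\eta)w$. By (19), the event $\|y\|^2\le3$ has conditional probability at least $1/2$. Since $\gamma_1\ge\frac29\sqrt{\eta w}$, on this event

$$W_b\ge w(1-\eta+\sqrt\eta/720)\ge w(1+\sqrt\eta/1000),$$

provided $\eta$ is small. Consequently,

$$\Delta\le2\log\frac1{1-\eta}-\frac{\alpha e^{-200\alpha}}2\log\Big(1+\frac{\sqrt\eta}{1000}\Big).$$

Fix $\eta$ small enough that the right side is negative. Then enlarge $K$ so that $2+K\Delta\le0$.

**Far batch.** The bound $W_b\ge w/2$ gives $\Delta\le2\log2$. Equations (12) and (17) give $\rho_b\le2+d_b^2\wedge a_b^2$. The claim follows because $d_b^2\wedge a_b^2\ge1/9$. □

### C.5 The time to reach a constant balance

Let $J_b$ and $N_b$ count the near and far batches among $2,\dots,b$.

**Lemma 11.** *Suppose $v>0$. There is an absolute $\bar x\ge4$ such that $T=\inf\{b\ge1:W_b\ge1/\bar x\}$ satisfies*

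$$\mathbb E(T\wedge B-\tau)_+\le9+2\,\mathbb EN_B.$$

*Proof.* Put $x_b=1/W_b\in(0,\infty]$. On a near batch with $W_{b-1}<100$, inequality (17) gives $x_b\le(1+\|y\|^2)^2/\max_k\gamma_k$. Using (6), (19) and $\kappa_k\ge r_k/(3k)$, we obtain

$$\mathbb E_{b-1}x_b\le\Phi(x_{b-1}),\qquad\Phi(x)=C_1\min\Big\{\sqrt x,\ \frac{\log(e+x)}{r_2^2},\ \frac1{r_3^2}\Big\},\tag{20}$$

where $C_1\ge1$ is absolute and terms with a zero denominator are omitted.

The function $\Phi$ and its iterates $\Phi^i$ are nonnegative, nondecreasing and concave. In particular, $\Phi^i(2x)\le2\Phi^i(x)$. Set $\bar x=4C_1^2$, so that $\Phi(x)\le x/2$ for $x\ge\bar x$.

**The deterministic iteration.** Let $\ell\ge0$ be the least integer with $\Phi^\ell(1/H)\le\bar x$. We show that $\ell\le\tau+5$.

One of $H$ and $r_3$ is at least $v/2$, so $\Phi(1/H)\le4C_1/v^2$. We claim that at most $j_*+1$ further iterations give a value at most $512C_1^2/u^6$. If $r_2\le H$, then $u\le2v$ and no iteration is needed.

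Otherwise $r_2\ge u/2$, so $\Phi(x)\le L\log(e+x)$ with $L=4C_1/u^2\ge C_1$. For $z\ge1$ and $z'=\max\{1,\log z\}$,

$$\Phi(8L^2z^2)\le L(\log16+2\log L+2\log z)\le8L^2z'^2.$$

Start from $z=\max\{1,1/v\}$, for which $4C_1/v^2\le8L^2z^2$. Each step lowers $\log^*z$ by one until $z=1$. After $j_*+1$ steps, either $z=1$ or $z<1/u$. In both cases $z\le2/u$, which proves the claim.

Finally, $\Phi(x)/C_1^2\le\sqrt{x/C_1^2}$ and $\log(512/u^6)\le13\log(e+1/u)$. So another $\lceil\log_2\log(e+1/u)\rceil+4$ iterations give a value at most $\bar x$. The total is at most $\tau+5$.

**The random iteration.** Define

$$M_b=2^{(J_b-\ell)_+-N_b}\,\Phi^{(\ell-J_b)_+}(x_b),$$

so that $M_1\le\bar x$. For $2\le b\le T$ we have $x_{b-1}>\bar x$, and there are three cases.

- On a far batch, $x_b\le2x_{b-1}$, so $M_b\le M_{b-1}$.
- On a near batch with $J_{b-1}<\ell$, Jensen's inequality and (20) give $\mathbb E_{b-1}M_b\le M_{b-1}$.
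- On a near batch with $J_{b-1}\ge\ell$, the same bound follows from $\mathbb E_{b-1}x_b\le x_{b-1}/2$.

Thus $M_{b\wedge T}$ is a nonnegative supermartingale. Let $Z$ be the positive part of $\log_2(\sup_bM_{b\wedge T}/\bar x)$. The maximal inequality gives $\mathbb P(Z>z)\le2^{-z}$, so $\mathbb EZ\le2$.

For $b<T$, either $J_b<\ell$ or $M_b\ge2^{J_b-\ell-N_b}\bar x$. In both cases $J_b\le\ell+N_b+Z$. Since $b=1+J_b+N_b$, it follows that

$$T\wedge B\le2+\ell+2N_B+Z.$$

Together with $\ell\le\tau+5$, this proves the lemma. □

### C.6 Proof of Theorem 5

Safety is (13), and it implies (9) when $\tau=\infty$. Otherwise let $T'=T\wedge B$, with $T$ as in Lemma 11. By (13),

$$\mathbb E\sum_{b\le T'}\rho_b\le H+\mathbb E\sum_{b\le T'}t_b.$$

After time $T$ we have $W_b\ge2^{T-b}/\bar x>0$, so Lemma 10 can be summed over $T'<b\le B$. The potential terms telescope and contribute at most $KV(1/\bar x)\le C$. Therefore

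$$\sum_{b\le B}R_b\le\mathbb E\Big[\sum_{b\le T'}t_b+\sum_{T'<b\le B}d_b^2\mathbf 1(\text{near})\Big]+C\sum_{b=2}^B\Big\{\mathbb E\big[(d_b^2\wedge a_b^2)\mathbf 1(\text{far})\big]+e^{-a_b^2/8}\Big\}+C.$$

Since $d_b^2\mathbf 1(\text{near})\le1/9\le t_b\le1$, the first bracket is at most

$$\sum_{b\le B\wedge\tau}t_b+\sum_{\tau<b\le B}d_b^2\mathbf 1(\text{near})+(T'-\tau)_+.$$

Lemma 11 and the bound $N_B\le9\sum_{b=2}^B(d_b^2\wedge a_b^2)\mathbf 1(\text{far})$ now give (9). The argument used only that $m_{b-1}$ is a function of $Y_1,\dots,Y_{b-1}$. □

### C.7 Proofs of Corollaries 6 and 7

**Corollary 6.** With $a_b=\infty$, the center is the running mean. Thus $\mathbb Ed_b^2=1/(b-1)$ and

$$\mathbb E[d_b^2\mathbf 1(d_b>1/3)]\le9\,\mathbb Ed_b^4\le27/(b-1)^2.$$

Substituting into (9) gives the upper bound.

For the lower bound, Theorem 4 shows that the first $B\wedge\tau$ batches contribute at least $B\wedge\tau-C$ at every $\beta^*$. Average the remaining risks over the prior $\beta^*\sim N(0,LI_p)$ and let $L\to\infty$. The Bayes risk from $b$ batches tends to $1/b$, and $\sum_{\tau<b\le B}1/b\ge\log^+(B/\tau)-1$. □

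**Corollary 7.** Let $\bar\xi_b=b^{-1}\sum_{k\le b}\xi_k$ and $\chi_k=\|\xi_k-\xi_1\|$. Two values of $\Psi_a$ differ by at most $2a$, so

$$\|m_b-\beta^*\|\le\|\bar\xi_b\|+\frac1b\sum_{k=2}^b\big[(\chi_k-a_k)_++2a_kA_k\big].$$

As in (18), $\mathbb Ee^{\chi_k^2/8}\le\sqrt2$. Since $(\chi-a)_+^2\le8e^{(\chi^2-a^2)/8}$, we have $\mathbb E(\chi_k-a_k)_+^2\le Ce^{-a_k^2/8}$. For nondecreasing caps, Minkowski's inequality then gives

$$\mathbb E\|m_b-\beta^*\|^2\le C\Big[\frac1b+\Big(\frac1b\sum_{k=2}^be^{-a_k^2/16}\Big)^2+a_b^2\Big(\frac\epsilon b+\epsilon^2\Big)\Big].$$

For $a_b^2=49+32\log b$, the right side is at most $C[1/b+\epsilon^2\log(eb)]$, because $\epsilon/b\le\epsilon^2+1/b^2$. For $a_b^2=49+8\log(1/\epsilon)$, it is at most $C[1/b+\epsilon\log(1/\epsilon)]$. In addition,

$$d_b^2\wedge a_b^2\le2\|m_{b-1}-\beta^*\|^2+2A_b\big(\|\theta_b-\beta^*\|^2\wedge a_b^2\big).$$

Apply (9) conditionally on the labels and then average. The sum $\sum_{b=2}^Be^{-a_b^2/8}$ is at most $1$ for the first choice of caps and at most $\epsilon B$ for the second. This yields (10) and (11). □
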